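# A Short Convergence Proof for SGD under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is often analyzed under the expected smoothness (ES) condition, which lets the gradient noise grow with the function gap. Kawamoto and Iiduka bounded the smallest expected squared gradient norm of SGD under ES for general step sizes. We prove their theorem, with the same hypotheses and constants, in two displayed lines. The minimum over the iterates is taken at the start, which leaves a recursion for the function gaps alone. For the theorem itself, this is a modest streamlining of the classical descent argument. The larger saving is in the passage to explicit rates. There, a short induction replaces the usual geometric weights and gives the rate $O(1/K)+O(\eta)$ for constant and cosine step sizes, with no exponential factor and no boundedness assumption on the gaps.

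## 1 Introduction

### 1.1 Background

SGD minimizes a function $f$ by moving against random estimates of its gradient. When $f$ is nonconvex, progress after $K$ steps is usually measured by the smallest value of $\mathbb E\|\nabla f(x_k)\|^2$ along the run.

**Historical foundations.** The method goes back to Robbins and Monro [9]. Ghadimi and Lan [5] gave the standard finite-time analysis for smooth nonconvex objectives with bounded noise variance. Bottou et al. [1] allow the variance to grow with the gradient norm.

**Expected smoothness.** Khaled and Richtárik [7] work with the weaker requirement that the stochastic gradient $\nabla f_v$ satisfy
$$
\mathbb E_v\|\nabla f_v(x)\|^2\le 2A\,(f(x)-f^\star)+B\|\nabla f(x)\|^2+C, \tag{1}
$$
where $f^\star=\inf f$. For $L$-smooth $f$, Kawamoto and Iiduka [6, Theorem 3.1] proved a convergence bound under (1) for all bounded positive step sizes with $LB\sup_k\eta_k<2$. That theorem is the subject of this paper. Table 1 lists the four schedules they apply it to and the rates they report.

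**Table 1.** Rates for $\min_{0\le k\le K}\mathbb E\|\nabla f(x_k)\|^2$ under (1), for fixed $\eta>0$ with $LB\eta<2$.

| Schedule | $\eta_k$ | Rate | Obtained here from |
|---|---|---|---|
| Constant | $\eta$ | $O(1/K)+O(\eta)$ | Corollary 3.1(i) |
| Harmonic | $\eta/(k+1)$ | $O(1/\log K)$ | Corollary 3.1(ii) |
| Polynomial | $\eta/(k+1)^\alpha$, $\frac12<\alpha<1$ | $O(K^{\alpha-1})$ | Corollary 3.1(ii) |
| Cosine | $\frac\eta2(1+\cos(\pi k/K))$ | $O(1/K)+O(\eta)$ | Corollary 3.1(i) |

### 1.2 Motivation

**Limitation 1: the route of Kawamoto and Iiduka [6].** Their proof obtains a one-step lemma through a variance decomposition for mini-batches. It then forms a weighted sum of squared gradient norms, bounds its coefficients, and compares the minimum with the weighted mean. Because the result involves the unknown gaps $\mathbb E[f(x_k)-f^\star]$, a further argument is needed to reach a rate. That argument requires square-summable step sizes, so the bounds for the constant and cosine schedules still contain the largest gap [6, Remark 3.1].

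**Limitation 2: the route of Khaled and Richtárik [7].** Here the gaps are cancelled by multiplying the one-step inequalities by auxiliary geometric weights. The resulting bound [7, Theorem 2] contains the factor $(1+LA\eta^2)^K$.

**Our motivation.** Both routes estimate a weighted sum of gradient norms, although the statement concerns only the smallest one. We work with that single number throughout.

### 1.3 Contributions

- We prove the theorem of [6] at full strength in two displayed lines (**Theorem 3.1**). The proof has no variance decomposition, no weighted sum of gradient norms, and no averaging step.
- From the first of those lines we deduce bounds free of unknown gaps (**Corollary 3.1**). They give every row of Table 1, including the two left conditional in [6]. They also imply [7, Theorem 2] without using weights.

For Theorem 3.1 alone, the gain is limited. The shortest earlier argument we know is that of [5], adapted to (1), and it is already brief. Ours uses the same descent inequality and also telescopes, so it is a shorter arrangement of that argument and not an independent method. The new order removes an actual tool, the geometric weights, in Corollary 3.1(i).

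## 2 Stochastic Minimization Problem and Assumptions

Let $f_1,\dots,f_n\colon\mathbb R^d\to\mathbb R$ be differentiable, and let $v=(v_1,\dots,v_n)$ be a random vector with $\mathbb E[v_i]=1$ for each $i$. As in [6, 7], the problem is to minimize
$$
f(x):=\mathbb E_v[f_v(x)],\qquad\text{where}\quad f_v(x):=\frac1n\sum_{i=1}^n v_if_i(x).
$$
The following four assumptions are those of [6].

**Assumption 1 ($L$-smoothness).** The gradient $\nabla f$ is Lipschitz continuous with constant $L>0$.

Integrating $\langle\nabla f(x+t(y-x))-\nabla f(x),\,y-x\rangle\le Lt\|y-x\|^2$ over $t\in[0,1]$ gives the descent inequality
$$
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2}
$$

**Assumption 2 (Lower boundedness).** The infimum $f^\star$ of $f$ is finite.

**Assumption 3 (Unbiasedness).** For every $x\in\mathbb R^d$, $\mathbb E_v[\nabla f_v(x)]=\nabla f(x)$.

**Assumption 4 (Expected smoothness).** For some $A,B,C\ge0$, inequality (1) holds at every $x\in\mathbb R^d$.

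## 3 Main Result

Fix $x_0\in\mathbb R^d$ and deterministic step sizes $\eta_k>0$. SGD is the iteration
$$
x_{k+1}=x_k-\eta_kg_k,\qquad g_k:=\nabla f_{v^{(k)}}(x_k),
$$
where $v^{(k)}$ is a copy of $v$ that is independent of $x_k$. Write
$$
D_k:=\mathbb E[f(x_k)-f^\star],\quad G_k:=\mathbb E\|\nabla f(x_k)\|^2,\quad S_1(K):=\sum_{k=0}^{K-1}\eta_k,\quad S_2(K):=\sum_{k=0}^{K-1}\eta_k^2.
$$
Evaluating Assumptions 2–4 at $x_k$ and taking expectations gives, respectively,
$$
D_k\ge0,\qquad \mathbb E\langle\nabla f(x_k),g_k\rangle=G_k,\qquad \mathbb E\|g_k\|^2\le2AD_k+BG_k+C. \tag{3}
$$
All these expectations are finite, by induction on $k$. Indeed, $f-f^\star$ and $\|\nabla f\|^2$ grow at most quadratically. So if $x_k$ is square integrable, then by (1) so are $g_k$ and $x_{k+1}$.

**Theorem 3.1 (Convergence of SGD under ES; Kawamoto and Iiduka [6]).** *Suppose that Assumptions 1–4 hold, that $\eta_{\max}:=\sup_k\eta_k$ is finite, and that $\rho:=2-LB\eta_{\max}>0$. Then, for every $K\ge1$,*
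$$
\min_{0\le k\le K}G_k\;\le\;\min_{0\le k<K}G_k\;\le\;\frac{2D_0}{\rho\,S_1(K)}+\frac{2LA}{\rho}\cdot\frac{\sum_{k=0}^{K-1}\eta_k^2D_k}{S_1(K)}+\frac{LC}{\rho}\cdot\frac{S_2(K)}{S_1(K)}. \tag{4}
$$

*Proof.* Put $m:=\rho\min_{0\le k<K}G_k$, so that $0\le m\le(2-LB\eta_k)G_k$ for every $k<K$. For each such $k$, take the expectation of (2) at $(x,y)=(x_k,x_{k+1})$ and use (3):
$$
2(D_{k+1}-D_k)\;\le\;-2\eta_kG_k+L\eta_k^2(2AD_k+BG_k+C)\;\le\;L\eta_k^2(2AD_k+C)-m\eta_k. \tag{5}
$$
Summing over $k<K$ yields
$$
0\;\le\;2D_K\;\le\;2D_0+L\sum_{k=0}^{K-1}\eta_k^2(2AD_k+C)-m\,S_1(K).
$$
Division by $\rho\,S_1(K)$ gives (4). ∎

**Remark 3.1 (Mini-batches).** The one-step lemma of [6] also allows $g_k$ to be an average of $\tau_k$ stochastic gradients at $x_k$. Such an average satisfies (3), by linearity and the convexity of $\|\cdot\|^2$. The proof therefore covers every batch-size schedule without change.

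The outer inequality in (5) involves the gradients only through the number $m$. If $m$ is large, it forces the gaps to decrease, and then each $D_k$ can be replaced by $D_0$. This gives part (i) of the next result, which is proved in Appendix A.

**Corollary 3.1 (Bounds without unknown function gaps).** *Under the hypotheses of Theorem 3.1, the following hold for every $K\ge1$:*
$$
\text{(i)}\qquad \min_{0\le k<K}G_k\le\frac{2D_0}{\rho\,S_1(K)}+\frac{L(2AD_0+C)}{\rho}\,\eta_{\max},
$$
$$
\text{(ii)}\qquad 2D_K+\rho\,S_1(K)\min_{0\le k<K}G_k\le e^{LAS_2(K)}\bigl(2D_0+LC\,S_2(K)\bigr).
$$

**Remark 3.2 (Specific step-size sequences).** Only $\eta_0,\dots,\eta_{K-1}$ enter the proofs. For each schedule in Table 1, these are positive and their maximum is $\eta$.

The constant schedule has $S_1(K)=\eta K$. The cosine schedule has $S_1(K)=\eta(K+1)/2$, because $\sum_{k=0}^{K-1}\cos(\pi k/K)=1$. In both cases, part (i) gives $O(1/K)+O(\eta)$.

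For $\eta_k=\eta/(k+1)^\alpha$ with $\frac12<\alpha\le1$, comparison with an integral gives $S_2(K)\le2\alpha\eta^2/(2\alpha-1)$. Moreover, $S_1(K)\ge\eta K^{1-\alpha}$ when $\alpha<1$, and $S_1(K)\ge\eta\log(K+1)$ when $\alpha=1$. Part (ii) then gives the rates $O(K^{\alpha-1})$ and $O(1/\log K)$.

**Remark 3.3 (Earlier bounds as consequences).** Replacing each $D_k$ in the sum in (4) by $\max_{j<K}D_j$ gives [6, Corollary 3.1]. If $Q:=\sum_{k\ge0}\eta_k^2$ is finite, part (ii) gives
$$
D_K\le e^{LAQ}\Bigl(D_0+\frac{LC}{2}Q\Bigr),
$$
which is [6, Proposition 3.1].

For a constant step size with $LB\eta\le1$, we have $\rho\ge1$. Part (i) and Bernoulli's inequality then give
$$
\min_{0\le k<K}G_k\;\le\;LC\eta+\frac{2(1+KLA\eta^2)}{\eta K}D_0\;\le\;LC\eta+\frac{2(1+LA\eta^2)^K}{\eta K}D_0.
$$
The last expression is the bound of [7, Theorem 2].

**Remark 3.4 (The gaps need not be bounded).** Part (i) cannot be obtained by inserting a uniform bound on $D_k$ into (4), since there may be no such bound. Take $n=d=1$, $f(x)=x^2/2$, and $x_0\ne0$. Let $v$ equal $4$ with probability $1/4$ and $0$ otherwise. The hypotheses of Theorem 3.1 hold with $L=1$, $(A,B,C)=(4,0,0)$, and $\eta_k\equiv1$. However, $x_{k+1}=(1-v^{(k)})x_k$ and $\mathbb E(1-v)^2=3$, so $D_k=3^kD_0$.

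## 4 Related Work

The statement of Theorem 3.1 is due to Kawamoto and Iiduka [6], and the first inequality in (5) is the one-step estimate of Khaled and Richtárik [7]. Summing descent inequalities is classical; see Nesterov [8] for gradient descent and Ghadimi and Lan [5] for SGD. Our use of $m$ follows a familiar device in deterministic complexity analysis, where a lower bound on all gradient norms forces a fixed decrease at each step [2].

The weighting technique appears in Stich [11] and is used for nonconvex SGD in [7] and in Garrigos and Gower [4, Theorem 5.12]. For constant step sizes with $LB\eta\le1$, the bound with the factor $1+KLA\eta^2$ in Remark 3.3 can also be extracted from [7, Lemma 2] by summing the weights exactly. The quantity $L\eta(2AD_0+C)$ also occurs in Dutta et al. [3, Theorem 2]. What we add in Corollary 3.1(i) is a proof without weights that applies to general step sizes.

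Corollary 3.1(ii) is a discrete Grönwall estimate in the spirit of Robbins and Siegmund [10] and is close to [3, Theorem 1]. We include it to complete Table 1 and claim no novelty for it.

## 5 Conclusions

Taking the minimum over the iterates first reduces the convergence theorem for SGD under ES to one inequality and its sum. The same inequality shows that either some expected squared gradient norm is already $O(\eta_{\max})$, or the expected gap decreases at every step. This alternative gives the rates for the constant and cosine schedules without auxiliary weights or a boundedness assumption on the gaps.

## Appendix A. Proof of Corollary 3.1

Fix $K$, and let $m\ge0$ be as in the proof of Theorem 3.1.

(i) Put $r:=m-L\eta_{\max}(2AD_0+C)$. The claim is that $r\,S_1(K)\le2D_0$, which is clear if $r\le0$. Suppose that $r>0$. If $k<K$ and $D_k\le D_0$, then (5) gives
$$
2D_{k+1}\le2D_k-r\eta_k,
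$$
and in particular $D_{k+1}\le D_0$. By induction, the displayed inequality holds for every $k<K$. Hence $0\le2D_K\le2D_0-r\,S_1(K)$.

(ii) Put $V_k:=2D_k+m\,S_1(k)$, so that $V_0=2D_0$ and $V_k\ge2D_k\ge0$. For $k<K$, (5) gives
$$
V_{k+1}\le(1+LA\eta_k^2)V_k+LC\eta_k^2\le e^{LA\eta_k^2}V_k+LC\eta_k^2.
$$
By induction, $V_k\le e^{LAS_2(k)}\bigl(2D_0+LC\,S_2(k)\bigr)$ for $0\le k\le K$. The case $k=K$ is the claim. ∎
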